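# A Short Proof of the Convergence Bound for Latency-Constrained Geo-Decentralized Federated Learning With Convex Losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In geo-decentralized federated learning (FL), edge servers alternate between local training and averaging with their neighbors. Chen et al. bounded the loss reached by a deadline in terms of the synchronization interval. Their analysis assumes convex, Lipschitz, $\beta$-smooth losses, bounded gradient divergence, full local gradients, and a step size of at most $1/\beta$. This paper gives a short, self-contained proof of both inequalities in their main theorem, under the same assumptions and with no loss in the constants. The proof replaces the last $m$ rounds by centralized gradient descent and then chooses $m$. It also extends their bound for the best averaged model to the final averaged model. As in their proof, the radius parameter is a squared distance. Their printed statement omits the square, and we show that it is false without it.

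**INDEX TERMS** Federated learning, convergence analysis, synchronization interval, nonexpansive maps.

## I. INTRODUCTION

Geo-decentralized FL trains a shared model without a parameter server. Each edge server takes $\tau$ gradient steps on its own data and then averages its model with those of its neighbors. Under a deadline, a larger $\tau$ leaves more time for training but lets the local models drift apart. Chen, Yu, Lyu, Jia, Nan, and Cui quantify this tradeoff in [1, Theorem 2] and select $\tau$ by minimizing the resulting bound.

Their proof follows Wang et al. [2]. It restarts centralized gradient descent in every round and tracks the reciprocal of the optimality gap. Each restart perturbs this reciprocal, so all the gaps must be kept above a threshold $\varepsilon$. A second argument removes the threshold by solving a fixed-point equation and deriving a contradiction.

This paper works with the gap itself. Suppose that the last $m$ rounds are replaced by centralized gradient descent. The modified run ends with a gap of at most $a/m$, and undoing each replacement costs at most $b$, for explicit constants $a$ and $b$. The true final gap is therefore at most $a/m+mb$, and it only remains to choose $m$.

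The contributions, for convex, Lipschitz, $\beta$-smooth losses with bounded gradient divergence, full gradients, and step size $\gamma\le1/\beta$, are the following.

- We prove both inequalities of [1, Theorem 2], with the squared radius used in its proof, from one comparison. The supporting facts about gradient descent are also proved.
- The same argument gives a smaller bound that holds for the final averaged model. Its drift term is quadratic in $\tau$, whereas that of [1] is exponential.

Section II discusses earlier work, and Section III describes the model. Section IV states the results, and Section V concludes. The complete proof occupies Appendices A and B.

## II. RELATED WORK

### A. TRADITIONAL FEDERATED LEARNING

The bound originates in [2, Lemma 2 and Theorem 2], which treat a parameter server. We retain their idea of comparing one round with centralized gradient descent.

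Another standard approach telescopes the squared distance to a minimizer. Khaled et al. [3] use it for local gradient descent without a uniform bound on gradient divergence, and their drift term is already polynomial in $\tau$. Their result concerns a time-averaged model and requires $\gamma\le 1/(4\beta\tau)$, so it does not cover the theorem considered here.

### B. GEO-DECENTRALIZED FEDERATED LEARNING

Chen et al. [1] adapt [2] to neighbor averaging by including the disagreement that remains after synchronization. Larsson and Michelusi [4] analyze decentralized gradient methods through contraction maps under strong convexity. The argument of [1], [2] is the only earlier proof of the present bound that we know. Table 1 compares it with ours.

**TABLE 1.** Comparison of the proofs.

| Task | [1], [2] | This paper |
|---|---|---|
| Gap after one round | Recursion with factor $1+\gamma\beta$ | Errors add |
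| Centralized progress | Lemmas on distance, descent, and reciprocal gap | One inequality, summed |
| Joining the rounds | Perturbed reciprocals, controlled by $\varepsilon$ | Errors add |
| Removing $\varepsilon$ | Fixed-point equation and contradiction | Not needed |
| Model in the $\varepsilon$-free bound | Best averaged model | Final, hence also best, averaged model |

### C. COMPARISON ARGUMENTS

The tools used here are known. Both parts of Lemma 1 are textbook facts [5], and the proof of part (b) is the usual one [6]. Transporting local errors along exact trajectories is the "Lady Windermere's fan" argument of numerical analysis [7]. Hardt et al. [8] use nonexpansiveness to add up perturbations of gradient steps.

The closest precedents for the final window are [9] and [10]. Altschuler and Talwar [9] bound privacy loss by considering only the last iterations and balancing two terms in the window length. Tamizholi et al. [10] bound last-iterate residuals in stochastic approximation by restarting a noiseless iteration from an earlier iterate. Our contribution is to show that such a comparison yields the whole theorem of [1], including its constants.

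## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. GEO-DECENTRALIZED FEDERATED LEARNING MODEL

There are $N$ edge servers with differentiable losses $F_i:\mathbb R^d\to\mathbb R$. The global loss $F=\frac1N\sum_iF_i$ is assumed to have a minimizer $w^*$. For a step size $\gamma>0$, the local and centralized gradient steps are

$$G_i(w)=w-\gamma\nabla F_i(w),\qquad G(w)=w-\gamma\nabla F(w).$$

Powers of these maps denote composition. We use full local gradients, as does the analysis in [1, Section IV-A].

The initial models $w_i(0)$ are arbitrary. Round $k\ge1$ consists of $\tau\ge1$ local steps followed by synchronization with a doubly stochastic matrix $A=[a_{ij}]$:

$$w_i(k\tau)=\sum_{j=1}^N a_{ij}\,G_j^\tau\big(w_j((k-1)\tau)\big).\tag{1}$$

Write $x_k=\bar w(k\tau)=\frac1N\sum_iw_i(k\tau)$ for the averaged model. The columns of $A$ sum to one, so

$$x_k=\frac1N\sum_{i=1}^N G_i^\tau\big(w_i((k-1)\tau)\big).\tag{2}$$

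### B. PROBLEM FORMULATION

The deadline determines the number $K\ge1$ of rounds. As in the analysis of [1], the number of local steps is $T=K\tau$, and $w^f$ is a model of least loss among $x_1,\dots,x_K$. The problem is to bound $F(\bar w(T))-F(w^*)$ and $F(w^f)-F(w^*)$.

## IV. CONVERGENCE ANALYSIS

### A. ASSUMPTIONS AND METRICS

Norms are Euclidean. The following assumptions hold for all $i$, $w$, and $w'$.

**Assumption 1 (Convexity):** $F_i(w')\ge F_i(w)+\langle\nabla F_i(w),w'-w\rangle$.

**Assumption 2 ($\rho$-Lipschitz):** $|F_i(w)-F_i(w')|\le\rho\|w-w'\|$.

**Assumption 3 ($\beta$-Smooth):** $\|\nabla F_i(w)-\nabla F_i(w')\|\le\beta\|w-w'\|$, where $\beta>0$.

The average $F$ inherits all three properties.

**Definition 1 (System Consistency):** $C$ is any number with $\frac1N\sum_i\|w_i(k\tau)-x_k\|\le C$ for $0\le k<K$.

**Definition 2 (Gradient Divergence):** $\varphi=\frac1N\sum_i\varphi_i$, where $\|\nabla F_i(w)-\nabla F(w)\|\le\varphi_i$ for all $w$.

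**Definition 3 (Squared Radius):** $\varpi>0$ is any number with $\|x_k-w^*\|^2\le\varpi$ for $0\le k<K$.

Definitions 1 and 3 follow the proof in [1] on two points. First, the drift term of [1] contains the consistency of an unspecified round. Its proof uses one value for all rounds, which is our $C$. Second, $\varpi$ is printed without the square in [1, Theorem 2], but has the square in [1, Lemma 5], where it is used. Appendix C shows that the square is necessary.

### B. CONVERGENCE ANALYSIS

The auxiliary model of [1] is $s^{k-1}(k\tau)=G^\tau(x_{k-1})$, the result of performing round $k$ centrally. The analysis has two steps.

*Step 1 (Theorem 1).* Bound the effect of replacing one round by centralized training.

*Step 2 (Theorem 2).* Replace the last $m$ rounds and choose $m$.

**Theorem 1:** Under Assumptions 1 and 3, let $0<\gamma\le1/\beta$. For $1\le k\le K$,

$$\|x_k-G^\tau(x_{k-1})\|\le\theta(\tau)\le\Theta(\tau),\tag{3}$$

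where

$$\theta(\tau)=\gamma\beta\tau C+\gamma^2\beta\varphi\binom{\tau}{2},\qquad
\Theta(\tau)=\Big(C+\frac\varphi\beta\Big)\big((1+\gamma\beta)^\tau-1\big)-\varphi\gamma\tau .$$

*Proof:* See Appendix A. ∎

**Theorem 2:** Under Assumptions 1–3, let $0<\gamma\le1/\beta$ and $T=K\tau$. Let $\Theta$ denote either $\Theta(\tau)$ or $\theta(\tau)$.

(i) The final averaged model satisfies

$$F(\bar w(T))-F(w^*)\le\max\left\{\frac{\varpi}{\gamma T},\ \ \rho\Theta+\sqrt{\frac{2\rho\Theta\varpi}{\gamma\tau}}\right\}.\tag{4}$$

In particular,

$$F(w^f)-F(w^*)\le\frac{\varpi}{\gamma T}+\rho\Theta+\sqrt{\frac{\varpi^2}{\gamma^2T^2}+\frac{2\rho\Theta\varpi}{\gamma\tau}}.\tag{5}$$

(ii) Suppose that $\varepsilon>0$ satisfies $F(s^{K-1}(T))-F(w^*)\ge\varepsilon$ and $\frac{\gamma}{2\varpi}-\frac{\rho\Theta}{\tau\varepsilon^2}>0$. Then

$$F(\bar w(T))-F(w^*)\le\frac{\varpi}{\gamma T}\le\frac{1}{T\left(\frac{\gamma}{2\varpi}-\frac{\rho\Theta}{\tau\varepsilon^2}\right)}.\tag{6}$$

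*Proof:* See Appendix B. ∎

### C. ANALYSIS OF CONVERGENCE BOUND

*1) Relationship to the Original Theorem.* With $\Theta=\Theta(\tau)$, inequalities (6) and (5) give Eqs. (18) and (19) of [1], respectively. The proof in [1] also requires the denominator in (6) to be positive. It imposes the threshold $\varepsilon$ on every auxiliary endpoint and on $\bar w(T)$, whereas part (ii) needs it only at the last auxiliary endpoint. The middle term of (6) is at most half of the original bound.

*2) Relationship to Topology and Data Heterogeneity.* The proof uses only that synchronization preserves the average. The matrix $A$ affects the bound through $C$ and $\varpi$, which depend on the trajectory, as they do in [1]. Any valid upper estimates of these quantities may be substituted. For fixed $C$ and $\varphi$, the drift $\theta(\tau)$ grows at most quadratically in $\tau$.

## V. CONCLUSION

For convex, Lipschitz, $\beta$-smooth losses with bounded gradient divergence, full gradients, and $\gamma\le1/\beta$, the bound of [1] follows by comparing the end of training with centralized gradient descent. Nonexpansiveness makes the errors of successive rounds add. One choice of the comparison window then gives both inequalities, with the squared radius, for the final averaged model.

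## APPENDIX

### A. PROOF OF THEOREM 1

We first derive two standard properties of a gradient step from one inequality.

**Lemma 1:** Let $f$ be convex and $\beta$-smooth on $\mathbb R^d$, let $0<\gamma\le1/\beta$, and put $H(x)=x-\gamma\nabla f(x)$. For all $x,y,z$ and all integers $n\ge1$,

$$\text{(a)}\ \ \|H(x)-H(y)\|\le\|x-y\|,\qquad
\text{(b)}\ \ f(H^n(x))-f(z)\le\frac{\|x-z\|^2}{2\gamma n}.$$

*Proof:* Smoothness gives $f(u)\le f(x)+\langle\nabla f(x),u-x\rangle+\frac1{2\gamma}\|u-x\|^2$. Convexity gives $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle$. Subtracting,

$$2\gamma\big(f(u)-f(z)\big)\le2\langle\gamma\nabla f(x),u-z\rangle+\|u-x\|^2\quad\text{for all }x,u,z.\tag{7}$$

(a) Put $p=\gamma(\nabla f(x)-\nabla f(y))$. Add (7) for the triples $(x,\,x-p,\,y)$ and $(y,\,y,\,x-p)$ to obtain

$$0\le2\langle p,x-y-p\rangle+\|p\|^2=\|x-y\|^2-\|H(x)-H(y)\|^2 .$$

(b) With $u=H(x)$, inequality (7) becomes

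$$2\gamma\big(f(H(x))-f(z)\big)\le\|x-z\|^2-\|H(x)-z\|^2.\tag{8}$$

Taking $z=x$ shows that a step never increases $f$. Now fix $z$ and sum (8) over $n$ successive steps. The right side telescopes, and each term on the left is at least $2\gamma(f(H^n(x))-f(z))$. ∎

To prove Theorem 1, fix $k$. For $0\le j\le\tau$, put $u_{i,j}=G_i^j(w_i((k-1)\tau))$ and $z_j=G^j(x_{k-1})$. Lemma 1(a) and Definition 2 give, for $j<\tau$,

$$\|u_{i,j+1}-z_{j+1}\|\le\|G_i(u_{i,j})-G_i(z_j)\|+\|G_i(z_j)-G(z_j)\|\le\|u_{i,j}-z_j\|+\gamma\varphi_i .$$

Hence $\frac1N\sum_i\|u_{i,j}-z_j\|\le C+j\gamma\varphi$. The average of the $u_{i,0}$ is $z_0$, and by (2) the average of the $u_{i,\tau}$ is $x_k$. Summing the gradient steps and using smoothness,

$$\|x_k-z_\tau\|=\Big\|\frac\gamma N\sum_{j=0}^{\tau-1}\sum_{i=1}^N\big(\nabla F_i(u_{i,j})-\nabla F_i(z_j)\big)\Big\|
\le\gamma\beta\sum_{j=0}^{\tau-1}(C+j\gamma\varphi)=\theta(\tau).$$

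Finally, with $q=\gamma\beta$, the binomial theorem gives

$$\Theta(\tau)=C\big((1+q)^\tau-1\big)+\frac\varphi\beta\big((1+q)^\tau-1-q\tau\big)\ge Cq\tau+\frac\varphi\beta q^2\binom\tau2=\theta(\tau).\qquad\blacksquare$$

### B. PROOF OF THEOREM 2

Put $a=\varpi/(2\gamma\tau)$ and $b=\rho\Theta$. For $0\le m\le K$, let

$$h_m=F\big(G^{m\tau}(x_{K-m})\big)-F(w^*)$$

be the final gap when the last $m$ rounds are performed centrally. Thus $h_0$ is the gap of $\bar w(T)$, and $h_1$ is the gap of $s^{K-1}(T)$.

Let $1\le m\le K$. Lemma 1(b) gives $h_m\le a/m$. By Theorem 1, the points $x_{K-m+1}$ and $G^\tau(x_{K-m})$ are within distance $\Theta$. By Lemma 1(a), so are their images under $G^{(m-1)\tau}$. Since $F$ is $\rho$-Lipschitz, $h_{m-1}\le h_m+b$. Therefore

$$h_0\le h_1+b,\qquad h_1\le\frac am+(m-1)b\quad(1\le m\le K).\tag{9}$$

*Case 1: $bK^2\le a$.* Taking $m=K$ in (9) gives

$$h_0\le\frac aK+Kb\le\frac{2a}K=\frac{\varpi}{\gamma T}.$$

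*Case 2: $bK^2>a$.* Then $m=\lceil\sqrt{a/b}\,\rceil$ lies in $\{1,\dots,K\}$, and (9) gives

$$h_1\le2\sqrt{ab},\qquad h_0\le b+2\sqrt{ab}=\rho\Theta+\sqrt{\frac{2\rho\Theta\varpi}{\gamma\tau}} .$$

The two cases prove (4). Since $F(w^f)\le F(\bar w(T))$, inequality (5) follows.

The hypotheses of (ii) say exactly that $h_1\ge\varepsilon>2\sqrt{ab}$. This excludes Case 2, so $h_0\le\varpi/(\gamma T)$. The last expression in (6) is at least $2\varpi/(\gamma T)$, which proves (6). ∎

### C. NECESSITY OF THE SQUARED RADIUS

Let $d=1$, and give every server the Huber loss, equal to $w^2/2$ for $|w|\le1$ and to $|w|-\frac12$ otherwise. Take $\rho=\beta=\gamma=\tau=1$, $T=4$, and $w_i(0)=10$ for all $i$. Then $w^*=0$, and we may take $C=\varphi=0$, so that $\Theta=0$.

For $1\le k\le4$ we have $x_k=s^{k-1}(k)=10-k$. All hypotheses of [1, Theorem 2] hold with $\varepsilon=1$, and both the final gap and the best gap equal $5.5$. With the unsquared value $\varpi=10$, both claimed bounds would equal $2\varpi/(\gamma T)=5$. The square therefore cannot be omitted.

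## REFERENCES

[1] Q. Chen, W. Yu, X. Lyu, Z. Jia, G. Nan, and Q. Cui, "Topology-driven synchronization interval optimization for latency-constrained geo-decentralized federated learning," *IEEE Open J. Commun. Soc.*, 2024.

[2] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, pp. 1205–1221, 2019.

[3] A. Khaled, K. Mishchenko, and P. Richtárik, "First analysis of local GD on heterogeneous data," 2019, arXiv:1909.04715.

[4] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," 2025, arXiv:2503.14353.

[5] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[6] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

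[7] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd ed. Springer, 1993.

[8] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *Proc. Int. Conf. Mach. Learn.*, 2016.

[9] J. M. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," in *Proc. Adv. Neural Inf. Process. Syst.*, 2022, arXiv:2205.13710.

[10] R. Tamizholi, S. Chandak, and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," 2026, arXiv:2611.13846.
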